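# Near-Optimal and Horizon-Free Regret for Linear Submodular Bandits with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Fang, and Tao (2016) stated a $(1-1/e)$-regret bound of $\tilde O(d\sqrt{KT})$ for linear submodular bandits with a per-round budget. Here $d$ is the number of features, $T$ is the horizon, and $K$ is the size of the largest feasible set. We improve the dependence on all three parameters. For normalized rewards, our first algorithm has regret $\tilde O(\sqrt{dkT})$ with high probability, where $k$ is a given bound on the size of the *optimal* set. It runs in polynomial time, never exceeds the budget, and attains a ratio slightly above $1-1/e$. The guarantee holds even when an adaptive adversary changes the weight vector in every round and the noise has only finite variance. When the weight vector is fixed, the $(1-1/e)$-regret is also bounded independently of $T$. A second, greedy algorithm covers the case of few features. Our lower bounds show that the rate $\sqrt{dkT}$ is optimal up to logarithmic factors, and that the noise term of the horizon-free bound is optimal in the same sense among query-efficient learners.

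## Introduction

In a combinatorial bandit problem, a learner repeatedly selects a set of arms and receives feedback only on what it selected. Recommendation is the standard example. A useful list of articles should cover several interests of the reader, so its value is naturally submodular. Linear submodular bandits (Yue and Guestrin 2011) model this value as an unknown nonnegative combination of $d$ known submodular functions.

Articles also take different amounts of time to read. Yu, Fang, and Tao (2016) therefore required every list to satisfy a knapsack constraint. Their main theorem bounds the $(1-1/e)$-regret by $\tilde O(Rd\sqrt{KT})$, where $R$ is the noise level. This bound is linear in $d$ and grows without limit in $T$. It also depends on $K$, which a supply of cheap and worthless arms can make arbitrarily large without changing the optimum.

We address all three points and remove the assumption that the reader's interests are fixed. In the table, $k$ bounds the size of the optimal set, so $k=K$ is always allowed. The optimal value is $v$, and $V$ bounds the value of a feasible set. The fixed-weight rows omit additive terms that do not grow with $T$.

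| Result | Weights | $(1-1/e)$-regret, up to logarithms |
|---|---|---|
| Yu, Fang, and Tao (2016) | fixed | $Rd\sqrt{KT}$ |
| Algorithm I | adversarial | $(R+V)\sqrt{dkT}$ |
| Algorithm I | fixed | $\min\{R\sqrt{dkT},\ R^2dk^2/v\}$ |
| Algorithm II | fixed | $\min\{Rd\sqrt{kT},\ R^2d^2k^2/v\}$ |
| Lower bound, all learners | fixed | $R\sqrt{dkT}$ |
| Lower bound at the worst horizon, query-efficient learners | fixed | $R^2dk^2/v$ |

An optimistic greedy algorithm needs confidence bounds for adaptively chosen prefixes, and the usual confidence ellipsoid costs a factor $\sqrt d$. We avoid this cost by drawing the list from a single learned distribution over arms. Under a knapsack constraint the budget is then consumed at a random rate, which by itself spoils the ratio $1-1/e$. Our main device is to reject each drawn arm with a probability that cancels this loss. A second device is an estimator that evaluates all branches of a partial enumeration from one played list. Its average variance does not depend on the number of branches.

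We review earlier work, define the problem, describe the two algorithms, and state their guarantees. The proofs are in the Appendix.

## Related Work

Yue and Guestrin (2011) treated cardinality constraints, and Chen, Krause, and Karbasi (2017) extended their model to kernels. Takemori et al. (2020) allowed several knapsacks together with an independence system. They obtained regret $\tilde O(d\sqrt{KT})$ at a smaller ratio. For one knapsack at ratio $1-1/e$, we know of no improvement on the bound of Yu, Fang, and Tao (2016). We compare with that bound as stated and do not rely on its proof. As printed, their MCSGreedy extends only the best triple of arms, whereas the argument of Sviridenko (2004) extends every triple.

Offline, it suffices to enumerate pairs (Kulik, Schwartz, and Shachnai 2021; Feldman, Nutov, and Shoham 2023), and Jiang et al. (2026) need only quadratically many queries. Our Lemma 1 adapts the argument of Feldman, Nutov, and Shoham, which gives up one expensive element of the optimum.

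For adversarial rewards, Streeter and Golovin (2008) reach $1-1/e$ with a budget that holds in expectation. Under a cardinality constraint and aggregate feedback, Nikolaou and Terzi (2026) draw all items from one distribution and linearize the regret with a potential in the style of Filmus and Ward (2014). They also spend the $\Theta(1/k)$ surplus over $1-1/e$ on exploration. Our Lemma 2 is a counterpart of their linearization for a hard budget. Quinn and Aggarwal (2026) develop such linearizations in general and turn a surplus in the ratio into regret independent of $T$. They do so at ratio $1-1/e$ for cardinality constraints, and at ratio $1/e$ for knapsacks with possibly non-monotone rewards. These two bandit papers use weaker feedback than ours, and their bounds are polynomial in the number of arms.

Our update combines a least-squares estimator and a leverage bonus (Dani, Hayes, and Kakade 2007; Bartlett et al. 2008) with an influence function of the kind introduced by Catoni (2012). Zhao, Ito, and Li (2025) use bonuses for heavy-tailed adversarial linear bandits. Algorithm II draws on the maximization of a submodular function minus a linear one (Harshaw et al. 2019; Feldman 2021). The lower bound combines the methods of Auer et al. (2002) and Nemhauser and Wolsey (1978).

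## Problem Definition

Let $E$ be a set of $N$ arms with costs $0<c_a\le B$. A set $A$ is *feasible* if $c(A)=\sum_{a\in A}c_a\le B$. Let $\mathcal F_k$ be the family of feasible sets with at most $k$ arms, and let $K$ be the largest size of a feasible set.

**Definition 1.** Write $f(a|A)=f(A\cup\{a\})-f(A)$. A function $f:2^E\to\mathbb R$ with $f(\emptyset)=0$ is *monotone submodular* if $f(a|A)\ge f(a|A')\ge0$ whenever $A\subseteq A'$.

The learner has value oracles for monotone submodular functions $F_1,\dots,F_d$. The feature vector of $a$ after $A$ is $\Delta(a|A)=(F_i(a|A))_{i\le d}$.

In round $t$, the environment chooses a hidden $w_t\in\mathbb R_+^d$, which may depend on all earlier rounds. Put $f_t=\sum_iw_{t,i}F_i$. The learner plays a feasible list $A_t=(a_1,a_2,\dots)$ and observes, for each position $j$,
$$f_t(a_j|\{a_1,\dots,a_{j-1}\})+\xi_{t,j}.$$
Given everything before it, including $w_t$ and all the learner's choices in round $t$, the noise $\xi_{t,j}$ has mean zero and variance at most $R^2$, where $R>0$.

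**Definition 2.** In the *stochastic model*, $w_t=w_*$ for all $t$ and the noise is conditionally $R$-sub-Gaussian. We then write $f=f_t$, $v=\max_{A\in\mathcal F_k}f(A)$ and $f_{\max}=\max_af(\{a\})\le v$, and we assume $v>0$.

The stochastic model is the one studied by Yu, Fang, and Tao.

### α-Regret

Fix an integer $2\le k\le N$, known to the learner, and define
$$\mathrm{Reg}^\alpha(T)=\alpha\max_{O\in\mathcal F_k}\sum_{t=1}^Tf_t(O)-\sum_{t=1}^Tf_t(A_t).$$
If some optimal set has at most $k$ arms, in particular if $k\ge K$, the benchmark is the unrestricted optimum. Dividing by $B$ then gives the unit-cost regret of Yu, Fang, and Tao. We work at the ratio
$$\alpha_k=1-\frac1e+\frac1{50k},$$
so our bounds also apply to $\mathrm{Reg}^{1-1/e}$.

## Algorithms

Both algorithms use the same partial enumeration, which we describe first.

### Configurations

Let $\tau=1-\frac1{40k}$ and $\kappa=e^{-\tau}$. A *configuration* $\pi=(Y,b)$ consists of a seed $Y\in\mathcal F_2$, listed in a fixed order, and a number
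$$b\in\Big\{\frac{B_Y}2\Big(1+\frac i{40k}\Big):i=0,\dots,40k\Big\},\qquad B_Y=B-c(Y).$$
There are $O(N^2k)$ configurations. The admissible arms of $\pi$ and their *normalized costs* are
$$E_\pi=\{a\notin Y:c_a\le\min(b,\,B_Y-\tau b)\},\qquad \bar c_a=c_a/b\le1 .$$
A list for $\pi$ starts with $Y$. Arms of $E_\pi$ are appended only while the normalized cost already appended is below $\tau$. Every such list is feasible, since its cost is at most $c(Y)+\tau b+(B_Y-\tau b)=B$.

### Thinned Sampling Rule

Let $E_\pi^+$ be $E_\pi$ together with two dummy arms. They have zero features and normalized costs $0$ and $1$. Let $p_\pi$ be a distribution on $E_\pi^+$ with
$$\sum_ap_\pi(a)\bar c_a=1/k.\tag{1}$$
We build a list $P$ in $m=2+\lceil5k\ln(136k)\rceil$ slots, using a clock $s$ that starts at $0$. At the start of slot $j$ we define quantities $x_j,\rho_j,\omega_j$ for all $a\in E_\pi^+$.

- **Seed slots** ($j\le2$). Append the $j$-th arm of $Y$, if there is one. For every $a$, let $x_j(\pi,a)$ be the feature vector of this seed arm, or $0$ if there is none. Set $\rho_j=1$ and $\omega_j=0$.
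- **Active slots** ($j\ge3$ and $s<\tau$). With $s_a=\min(s+\bar c_a,\tau)$, set
$$x_j(\pi,a)=\Delta(a|P),\qquad\rho_j(\pi,a)=e^{s-s_a},\qquad\omega_j(\pi)=e^{s-\tau}.$$
Draw $a\sim p_\pi$ and accept it with probability $\rho_j(\pi,a)$. On acceptance, move the clock to $s_a$, and append $a$ unless it is a dummy or is already in $P$.
- **Idle slots** ($s=\tau$). Do nothing, and set $x_j=0$, $\rho_j=1$, $\omega_j=0$.

Finally, define
$$\psi_j(\pi,a)=\omega_j(\pi)x_j(\pi,a)+\sum_{a'}p_\pi(a')\big(\rho_j(\pi,a')-\omega_j(\pi)\big)x_j(\pi,a').\tag{2}$$
Since $\omega_j\le\rho_j\le1$, the coefficients in (2) are nonnegative and sum to at most one. The rule uses no rewards, so the learner can simulate it for every configuration.

### Algorithm I: ThinEW

The Thinned Exponential Weights algorithm is given numbers $U,V>0$ such that $f_t(\{a\})\le U$ for all arms and $f_t(A)\le V$ for all $A\in\mathcal F_m$. By submodularity we may assume $V\le mU$. The algorithm keeps a weight for each pair in $\mathcal I=\{(\pi,a):a\in E_\pi^+\}$. Its parameters are
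$$\sigma^2=R^2+UV,\qquad L=\ln\frac{|\mathcal I|+2}\delta,\qquad\eta=\sqrt{\frac L{4\sigma^2dmT}} .$$

**Algorithm 1 (ThinEW).** Start with $W(i)=1$ for all $i\in\mathcal I$. In each round:

1. For each $\pi$, multiply every $W(\pi,a)$ by $e^{\theta_\pi(\bar c_a-1/k)}$, where $\theta_\pi\in\mathbb R$ minimizes the resulting sum over $a$.
2. Let $\mu=W/\sum_iW(i)$, and factor it into a marginal and a conditional distribution, $\mu(\pi,a)=q(\pi)p_\pi(a)$.
3. Simulate the thinned sampling rule for every $\pi$. Independently draw $\pi_t\sim q$ and play its list.
4. Let $X_j$ and $y_j$ be the feature vector and reward of the arm appended in slot $j$ of that list. Set both to zero if no arm was appended.
5. With $^+$ denoting the pseudoinverse, compute
$$\Sigma_j=\sum_i\mu(i)\rho_j(i)x_j(i)x_j(i)^\top,\qquad \ell_j(i)=4\eta^2\sigma^2\sum_{l\le j}\psi_l(i)^\top\Sigma_l^+\psi_l(i),$$
$$z(i)=\eta\sum_{j:\,\ell_j(i)\le1/2}\psi_j(i)^\top\Sigma_j^+X_jy_j,\qquad\beta(i)=\min\{\ell_m(i),1/2\}.$$
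6. Multiply each $W(i)$ by $M(i)=\dfrac{1+z(i)+z(i)^2}{1-\beta(i)}$.

All weights remain positive. The minimizer in Step 1 exists because $\bar c_a-1/k$ takes both signs on the dummies. Its first-order condition is exactly (1).

### Algorithm II: PricedGreedy

The second algorithm is for the stochastic model, under the usual bounds $\|w_*\|_2\le S$ and $\|\Delta(a|A)\|_2\le1$. With sums over all previously observed features $x$ and rewards $y$, let
$$G_t=(R/S)^2I_d+\sum xx^\top,\qquad\hat w_t=G_t^{-1}\sum xy.$$
Set
$$\Gamma_t=d\ln\Big(e+\frac{tKS^2}{dR^2}\Big),\qquad\gamma_t=R\Big(1+\sqrt{\Gamma_t+2\ln(1/\delta)}\Big),\qquad\lambda_t=\gamma_t\sqrt{\frac{\Gamma_t}{kt}} .$$
For $x=\Delta(a|P)$, put $\mathrm{ucb}(a|P)=\hat w_t^\top x+\gamma_t\|x\|_{G_t^{-1}}$. Let $\mathrm{ucb}(P)$ be the sum of these scores along the list $P$. The algorithm charges a price for each position, so a long list must pay for its accumulated estimation error.

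**Algorithm 2 (PricedGreedy).** In round $t$:

1. For each $\pi=(Y,b)$, start from $P=Y$. Repeatedly append the arm of $E_\pi\setminus P$ that maximizes $(\mathrm{ucb}(a|P)-e\lambda_t)/\bar c_a$. Stop when $\bar c(P\setminus Y)\ge\tau$ or no arm has a positive ratio.
2. Among the resulting lists, play one that maximizes $\mathrm{ucb}(P)-\lambda_t|P|$.

## Theoretical Analysis

### α-Regret Bounds

Our main result is the following.

**Theorem 1.** *Against any adaptive sequence of weight vectors, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $n\le T$,*
$$\mathrm{Reg}^{\alpha_k}(n)\le16\sqrt{(R^2+UV)\,d\,m\,T\,L}.$$

For $R,U,V\le1$, this is $O\big(\sqrt{dkT\log k\,\log(N/\delta)}\big)$. When $d$ is smaller than these logarithms, the next bound is preferable. It has no separate dependence on $N$, and $K$ enters only logarithmically.

**Theorem 2.** *In the stochastic model, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,*
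$$\mathrm{Reg}^{\alpha_k}(T)\le6\gamma_T\sqrt{kT\Gamma_T}+2v\Gamma_T=\tilde O\big(Rd\sqrt{kT}+dv\big).$$

Because $\alpha_k>1-1/e$, both theorems give bounds that stop growing.

**Corollary 1.** *In the stochastic model, Algorithm 1 with a warm-up and restarts needs no knowledge of $T$, $U$, $V$ or $v$. With probability at least $1-2\delta$, it satisfies, for all $T$,*
$$\mathrm{Reg}^{1-1/e}(T)\le\tilde O\Big(\min\Big\{R\sqrt{dkT},\ \frac{R^2dk^2}v\Big\}+\frac{dk^3f_{\max}^2}v\Big).$$
*For Algorithm 2, the corresponding bound is $\tilde O(\min\{Rd\sqrt{kT},\,R^2d^2k^2/v\}+dv)$. In both cases the hidden logarithms do not involve $T$.*

### Lower Bounds

**Theorem 3.** *Let $d\ge5$ and $k\ge2$. Consider the stochastic model with unit costs, budget $k$, and Gaussian noise of variance $R^2$.*

*(a) For every learner and every $T$, there is an instance with $N=(d-1)k$ and $v\le\frac R4\sqrt{dk/T}$ on which*
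$$\mathbb E\,\mathrm{Reg}^{1-1/e}(T)\ge R\sqrt{dkT}/18 .$$

*(b) Let $r\ge1$ be an integer, let $v_0>0$, and let $N=k^6d(d-1)$. Suppose that*
$$\frac{R^2(d-1)k}{16v_0^2}\le T\le\frac{R^2(d-1)k^3}{2^{14}r^2v_0^2}.$$
*For every learner that queries or plays at most $N^{r/2}$ sets in $T$ rounds, there is an instance with $v\in[v_0,2v_0]$ and $f_{\max}\le2v/k$ on which*
$$\mathbb E\,\mathrm{Reg}^{1-1/e}(T)\ge R\sqrt{dkT}/36 .$$

For $R=U=V=1$ and $T\ge dk$, part (a) matches Theorem 1 up to logarithmic factors. In this regime adversarial weights are essentially no harder than fixed ones.

At the largest horizon allowed in part (b), the regret is $\Omega(R^2dk^2/(rv))$. On these instances the additive term for Algorithm 1 in Corollary 1 is $O(dkv)$, which is dominated by the minimum when $v\le R$. Thus, for constant $r$, both branches of that minimum are tight up to logarithmic factors.

### Regret vs Computational Cost

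In one round, Algorithm 1 evaluates $O(N^3k^2\log k)$ feature vectors and spends $O(d^2)$ arithmetic operations on each. It also computes $m$ pseudoinverses and solves one scalar convex problem per configuration. We treat these numerical steps as exact. Algorithm 2 evaluates $O(N^3kK)$ scores.

The cost stated for MCSGreedy is $O(N^5)$ per round. Algorithm 2 never exceeds this order, Algorithm 1 exceeds it by at most a logarithmic factor, and both are cheaper for small $k$. The CGreedy algorithm of Yu, Fang, and Tao remains much faster, at half the ratio.

## Conclusion and Future Work

For normalized rewards, the minimax $(1-1/e)$-regret of linear submodular bandits under a hard budget is $\sqrt{dkT}$ up to logarithmic factors. A polynomial-time algorithm attains this rate even for adversarial weights, and for fixed weights its regret is bounded in $T$.

Our contribution is theoretical, and we report no experiments. It remains open how small the additive term in Corollary 1 can be made, and whether the faster offline enumeration of Jiang et al. (2026) can be used without increasing the regret.

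## Appendix: Proofs

### Choosing a Configuration

Call $Z\subseteq E_\pi$ a *completion* of $\pi$ if $|Z|<k$ and $\bar c(Z)\le1$.

**Lemma 1.** *Let $f$ be monotone submodular and $O\in\mathcal F_k$. There are a configuration $\pi=(Y,b)$ and a completion $Z$ with $Y\cup Z\subseteq O$ and*
$$(1-\kappa)f(Y\cup Z)+\kappa f(Y)\ge\Big(1-\frac1e+\frac1{25k}\Big)f(O).$$

*Proof.* If $|O|\le2$, take $Y=O$ and $Z=\emptyset$. Otherwise let $o_1$ have the largest singleton value in $O$. Let $o_2,o_3$ be the two most expensive arms of $O\setminus\{o_1\}$, named so that $f(o_2|\{o_1\})\ge f(o_3|\{o_1\})$. Put $Y=\{o_1,o_2\}$ and $Z=O\setminus\{o_1,o_2,o_3\}$.

We have $f(Y)\ge f(\{o_1\})\ge f(O)/k$. Since $f(o_2|\{o_1\})\le f(\{o_1\})$, we also have
$$f(O)-f(Y\cup Z)\le f(o_3|\{o_1\})\le f(o_2|\{o_1\})\le f(Y)/2 .$$
The left side of the claim is therefore at least $(1-\kappa)f(O)+\frac{3\kappa-1}2f(Y)$. The claimed inequality follows from $\frac1e\le\kappa\le\frac1e+\frac1{100k}$ and $\frac{3/e-1}2>\frac1{20}$.

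Let $b$ be the smallest grid value with $b\ge c(Z)$. It remains to check that $Z\subseteq E_\pi$. Every $a\in Z$ has $c_a\le b$. If $b=B_Y/2$, then $B_Y-\tau b\ge b\ge c_a$. Otherwise $\tau b\le b-\frac{B_Y}{80k}<c(Z)$, and so
$$B_Y-\tau b\ge B_Y-c(Z)\ge c_{o_3}\ge c_a .\qquad\square$$

### Linearizing the Regret

Let $\mathbb E_t$ denote expectation given the earlier rounds and $w_t$. For $i\in\mathcal I$, define
$$h_t(i)=\mathbb E_t\sum_{j=1}^mw_t^\top\psi_j(i).$$
By (2), each summand lies in $[0,U]$.

For a completion $Z$ of $\pi$, define a distribution $u$ on $E_\pi^+$ as follows. It gives mass $1/k$ to each arm of $Z$, mass $(1-\bar c(Z))/k$ to the dummy of cost $1$, and the remaining mass to the other dummy. Then
$$\sum_au(a)\bar c_a=1/k.\tag{3}$$
We also regard $u$ as a distribution on $\mathcal I$, supported on the pairs of $\pi$.

**Lemma 2.** *We have $\langle\mu_t,h_t\rangle=\mathbb E_tf_t(A_t)$. For every $\pi=(Y,b)$ and every completion $Z$,*
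$$\langle u,h_t\rangle\ge\Big(1-\kappa-\frac1{50k}\Big)f_t(Y\cup Z)+\kappa f_t(Y).$$

*Proof.* Fix $\pi$. Write $p=p_\pi$ and $g_j(a)=w_t^\top x_j(\pi,a)$, and let $P^\pi$ be the final simulated list. By (2),
$$\sum_ap(a)\psi_j(\pi,a)=\sum_ap(a)\rho_j(\pi,a)x_j(\pi,a).$$
The right side is the conditional mean of the feature vector appended in slot $j$. Hence $\langle p,h_t(\pi,\cdot)\rangle=\mathbb E_tf_t(P^\pi)$, and averaging over $\pi\sim q$ gives the first claim. The second term of (2) does not depend on $a$, so
$$\langle u,h_t\rangle=\mathbb E_tf_t(P^\pi)+\mathbb E_t\sum_j\omega_j\langle u-p,g_j\rangle.\tag{4}$$

During the simulation, track $D=f_t(Y\cup Z)-f_t(P)$ and $\omega=e^{s-\tau}$. In an active slot $\omega=\omega_j$, and accepting $a$ changes $(\omega,D)$ to $(\omega/\rho_j(a),\,D-g_j(a))$. The conditional expected change of $\omega D$ is thus
$$\omega\sum_ap(a)\big[(1-\rho_j(a))D-g_j(a)\big].$$
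Since $0\le1-\rho_j(a)\le\bar c_a$, equation (1) gives $0\le\sum_ap(a)(1-\rho_j(a))\le1/k$. Since $Y\subseteq P$, submodularity gives
$$\max(D,0)\le\sum_{a\in Z}g_j(a)=k\langle u,g_j\rangle .$$
So the expected change is at most $\omega_j\langle u-p,g_j\rangle$. Summing over the slots after the seed, the final values satisfy
$$\mathbb E_t[\omega D]\le\kappa\big(f_t(Y\cup Z)-f_t(Y)\big)+\mathbb E_t\sum_j\omega_j\langle u-p,g_j\rangle.\tag{5}$$

Next consider $e^{-s}\mathbf 1\{s<\tau\}$. We have $\rho_j\ge1/e$, and $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$. In conditional expectation, an active slot therefore multiplies this quantity by at most
$$1-\sum_ap(a)\rho_j(a)(1-e^{-\bar c_a})\le1-\frac{1-1/e}{ek}\le1-\frac1{5k}.$$
It follows that the final clock is below $\tau$ with probability at most $e\cdot e^{-(m-2)/(5k)}\le\frac1{50k}$.

At the end, $D\le\omega D+\mathbf 1\{s<\tau\}f_t(Y\cup Z)$. Taking expectations and applying (5) and (4) proves the second claim. $\square$

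### The Multiplicative Update

**Lemma 3.** *If $\eta mU\le1/4$, then for every $i\in\mathcal I$,*
$$\mathbb E_t\frac1{M_t(i)}\le1-\eta h_t(i),\qquad\mathbb E_t\langle\mu_t,M_t\rangle\le1+\eta\langle\mu_t,h_t\rangle+15\eta^2\sigma^2dm .$$

*Proof.* Fix $i$ and omit it from the notation. Let $\mathcal G_j$ be generated by the earlier rounds, $w_t$, and the first $j-1$ slots of all simulations. It does not include $\pi_t$. The quantities $\Sigma_j,\psi_j,\ell_j$ are $\mathcal G_j$-measurable. Since $\pi_t$ is drawn independently of the simulations,
$$\mathbb E[X_jX_j^\top\mid\mathcal G_j]=\Sigma_j,\qquad\mathbb E[X_jy_j\mid\mathcal G_j]=\Sigma_jw_t .$$
All entries of $\mu$ and $\rho_j$ are positive, so $\psi_j$ lies in the range of $\Sigma_j$. Therefore
$$\mathbb E_tz=\eta\,\mathbb E_t\sum_j\mathbf 1\{\ell_j\le1/2\}\,w_t^\top\psi_j .$$
The omitted terms are nonnegative and contribute at most $\eta mU\le1/4$ in total. A term is omitted only when $\beta=1/2$. Hence
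$$\eta h_t-\tfrac12\mathbb E_t\beta\le\mathbb E_tz\le\eta h_t.\tag{6}$$

Put $\phi_j=\mathbf 1\{\ell_j\le1/2\}\psi_j^\top\Sigma_j^+X_j$, so that $z=\eta\sum_j\phi_jy_j$. The gains $w_t^\top X_j$ lie in $[0,U]$ and sum to at most $V$. Condition on all the learner's choices in this round. By the martingale property of the noise and Cauchy–Schwarz, the second moment of $z/\eta$ is at most
$$\Big(\sum_j\phi_j\,w_t^\top X_j\Big)^2+R^2\sum_j\phi_j^2\le\sigma^2\sum_j\phi_j^2 .$$
Moreover, $\mathbb E[\phi_j^2\mid\mathcal G_j]=\mathbf 1\{\ell_j\le1/2\}\psi_j^\top\Sigma_j^+\psi_j$. These terms sum to at most $\beta/(4\eta^2\sigma^2)$, so
$$\mathbb E_tz^2\le\tfrac14\mathbb E_t\beta.\tag{7}$$

For every real $z$, we have $(1+z+z^2)(1-z+z^2)\ge1$ and $1-z+z^2\ge3/4$. Thus
$$1/M\le(1-z+z^2)(1-\beta)\le1-z+z^2-\tfrac34\beta .$$
Together with (6) and (7), this proves the first claim.

Since $\beta\le1/2$, we also have $M\le(1+z+z^2)(1+2\beta)\le1+z+3z^2+3\beta$. Hence $\mathbb E_tM\le1+\eta h_t+\frac{15}4\mathbb E_t\beta$. Apply convexity of $x\mapsto x^\top\Sigma_j^+x$ to (2), and average over $\mu$:
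$$\sum_i\mu(i)\,\psi_j(i)^\top\Sigma_j^+\psi_j(i)\le\sum_i\mu(i)\rho_j(i)\,x_j(i)^\top\Sigma_j^+x_j(i)=\operatorname{tr}(\Sigma_j^+\Sigma_j)\le d .$$
So $\langle\mu,\beta\rangle\le4\eta^2\sigma^2dm$, which proves the second claim. $\square$

### Proof of Theorem 1

Suppose first that $\eta mU>1/4$. Then $T<4LmU^2/(\sigma^2d)$. Using $UV\le\sigma^2$, the regret is at most $VT\le2\sigma\sqrt{mTL}$, and we are done.

Now assume $\eta mU\le1/4$. By Lemma 3, and by Hoeffding's lemma for $f_t(A_t)\in[0,V]$, each of the following has conditional mean at most one:
$$\frac{e^{\eta h_t(i)}}{M_t(i)},\qquad\langle\mu_t,M_t\rangle\, e^{-\eta\langle\mu_t,h_t\rangle-15\eta^2\sigma^2dm},\qquad e^{\eta(\langle\mu_t,h_t\rangle-f_t(A_t))-\eta^2V^2/8}.$$
Their running products are $|\mathcal I|+2$ nonnegative supermartingales. By Ville's inequality, with probability at least $1-\delta$ none of them ever exceeds $e^L$. On this event, for all $i$ and all $n\le T$, with sums over $t\le n$,
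$$\eta\sum h_t(i)\le\sum\ln M_t(i)+L,\tag{8}$$
$$\sum\ln\langle\mu_t,M_t\rangle\le\eta\sum f_t(A_t)+16\eta^2\sigma^2dmT+2L.\tag{9}$$
In (9) we used $V^2\le mUV\le m\sigma^2$.

Fix $n$ and $O\in\mathcal F_k$. Apply Lemma 1 to $\sum_{t\le n}f_t$, and let $u$ correspond to the resulting $\pi$ and $Z$. This choice may be made in hindsight, since (8) holds for all $i$. Summing Lemma 2 over $t$ gives
$$\sum\langle u,h_t\rangle\ge\alpha_k\sum f_t(O).\tag{10}$$

Step 1 of the algorithm leaves $\langle u,\ln W\rangle$ unchanged, by (3). It does not increase the total weight, since $\theta_\pi=0$ is a candidate. The weights after round $n$ therefore satisfy
$$\sum\langle u,\ln M_t\rangle=\langle u,\ln W\rangle\le\ln\sum_iW(i)\le\ln|\mathcal I|+\sum\ln\langle\mu_t,M_t\rangle .$$
Average (8) over $u$, and combine it with this inequality, (9) and (10). We obtain
$$\mathrm{Reg}^{\alpha_k}(n)\le\frac{4L}\eta+16\eta\sigma^2dmT=16\sigma\sqrt{dmTL}.\qquad\square$$

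### Proof of Theorem 2

Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011), with regularizer $(R/S)^2$, states that with probability at least $1-\delta$, for all $t$,
$$\|\hat w_t-w_*\|_{G_t}\le R\sqrt{\ln(\det G_t/\det G_1)+2\ln(1/\delta)}+R .$$
The arithmetic–geometric mean inequality gives $\ln(\det G_{t+1}/\det G_1)\le\Gamma_t$. On this event, for all $a$ and $P$,
$$0\le\mathrm{ucb}(a|P)-f(a|P)\le2\gamma_t\|\Delta(a|P)\|_{G_t^{-1}}.\tag{11}$$

Fix $t$ and write $\lambda=\lambda_t$. Take $\pi$ and $Z$ from Lemma 1 for an optimal $O\in\mathcal F_k$. Along the greedy run for $\pi$, track
$$D=f(Y\cup Z)-\mathrm{ucb}(P)-e\lambda|Z|,\qquad s=\min\{\bar c(P\setminus Y),\tau\},\qquad\omega=e^{s-\tau}.$$
By (11) and submodularity,
$$D\le\sum_{a\in Z\setminus P}\big(\mathrm{ucb}(a|P)-e\lambda\big).\tag{12}$$
Since $\bar c(Z)\le1$, the ratio of the next appended arm $a$ is at least $\max(D,0)$. Suppose this arm increases $s$ by $x\le\bar c_a$. The new value of $D$ is then at most
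$$D-x\max(D,0)-e\lambda\le e^{-x}D-e\lambda .$$
The new value of $\omega$ is $e^x\omega\ge1/e$. So each appended arm decreases $\omega D$ by at least $\lambda$.

When the run stops, either $\omega=1$, or $D\le0$ by (12). In both cases $D\le\omega D$. Hence
$$D\le\kappa\big(f(Y\cup Z)-f(Y)-e\lambda|Z|\big)-\lambda|P\setminus Y| .$$
Rearrange, and use Lemma 1 together with $(1-\kappa)e\le2$ and $|Y|+|Z|\le k$. This gives
$$\mathrm{ucb}(P)-\lambda|P|\ge\alpha_kv-2\lambda k .$$
By Step 2 of the algorithm, $A_t$ satisfies the same inequality.

Let $\chi_t=\sum_x\|x\|^2_{G_t^{-1}}$, summed over the feature vectors of $A_t$. By (11),
$$\alpha_kv-f(A_t)\le2\lambda_tk+\sum_x\big(2\gamma_t\|x\|_{G_t^{-1}}-\lambda_t\big)\le2\lambda_tk+\gamma_t^2\chi_t/\lambda_t .$$
Since $\det G_{t+1}\ge(1+\chi_t)\det G_t$, we have $\sum_{t\le T}\min(1,\chi_t)\le2\Gamma_T$. The rounds with $\chi_t>1$ thus contribute at most $2v\Gamma_T$.

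The sequences $\gamma_t$, $\Gamma_t$ and $t/\Gamma_t$ are nondecreasing. The other rounds therefore contribute at most
$$4\gamma_T\sqrt{kT\Gamma_T}+2\Gamma_T\,\gamma_T\sqrt{kT/\Gamma_T}=6\gamma_T\sqrt{kT\Gamma_T}.\qquad\square$$

### Proof of Corollary 1

We use a standard fact on approximate optimal design (Todd 2016; see Lattimore, Szepesvári, and Weisz 2020). For finitely many vectors in $\mathbb R^d$, one can compute in polynomial time a distribution $\nu$ on $O(d\log 2d)$ of them with the following property. Its second-moment matrix $\Lambda$ has every given vector $x$ in its range, and $x^\top\Lambda^+x\le2d$.

Apply this to the vectors $\Delta(a|\emptyset)$. As a warm-up, play each singleton $\lceil4dm\ln(2N/\delta)\,\nu(a)\rceil$ times. This takes $n_0=\tilde O(dk)$ rounds. The least-squares estimate $\hat f(a)$ of $f(\{a\})$ has sub-Gaussian error with variance proxy at most $R^2/(2m\ln(2N/\delta))$. So with probability at least $1-\delta$, all $N$ errors are at most $R/\sqrt m$.

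On that event, $U=\max_a|\hat f(a)|+R/\sqrt m$ and $V=mU$ are valid inputs for Algorithm 1. They give $\sigma\le3R+\sqrt m\,f_{\max}$.

Now run Algorithm 1 afresh in epochs of length $2^i$, $i\ge0$, with confidence parameters $\delta/((i+1)(i+2))$. Put $L_T=\ln\big((|\mathcal I|+2)(2+\log_2T)^2/\delta\big)$. Summing Theorem 1 over the epochs gives, with overall probability at least $1-2\delta$ and for all $T$,
$$\mathrm{Reg}^{1-1/e}(T)\le n_0v+55\big(3R+\sqrt m\,f_{\max}\big)\sqrt{dmTL_T}-\frac{vT}{50k}.$$
Since $f_{\max}\le v$, the right side is negative beyond some $T_0$ that is polynomial in $d$, $k$, $R/v$ and $\ln(N/\delta)$. It therefore suffices to consider $T\le T_0$ and to replace $L_T$ by $L_{T_0}$.

Split the negative term into two halves, and use $A\sqrt T-\epsilon T\le A^2/(4\epsilon)$ with $\epsilon=v/(100k)$. The term containing $f_{\max}$ contributes $\tilde O(dk^3f_{\max}^2/v)$. This also absorbs $n_0v$, because $v\le kf_{\max}$. The term containing $R$ contributes $\tilde O(\min\{R\sqrt{dkT},R^2dk^2/v\})$.

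For Algorithm 2, subtract $vT/(50k)$ from the bound of Theorem 2. The result is again negative beyond a horizon polynomial in the parameters, and the same inequality gives the claim. $\square$

### Proof of Theorem 3

Let $n=d-1$, $\epsilon=\frac R4\sqrt{nk/T}$ and $E=[J]\times[n]$, where $J\ge k$. For $i\le n$, let
$$F_i(A)=|A\cap([J]\times\{i\})|/k .$$
Let $F_d(A)=\Phi(\mathrm{pr}A)$, where $\mathrm{pr}$ is the projection onto $[J]$ and $\Phi$ is monotone submodular. Then $F_d$ is also monotone submodular.

**The statistical step.** Fix $\Phi$ and $v_0\ge0$. Under $f=v_0F_d$, some $i\le n$ has $\mathbb E\frac1T\sum_tF_i(A_t)\le1/n$. Arms of type $i$ are then observed at most $kT/n$ times in expectation.

Passing to $f=v_0F_d+\epsilon F_i$ shifts the mean of each such observation by $\epsilon/k$ and changes no other observation. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most
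$$\frac{kT}n\cdot\frac{\epsilon^2}{2k^2R^2}=\frac1{32}.$$
By Pinsker's inequality, under $f=v_0F_d+\epsilon F_i$,
$$\mathbb E\,\frac1T\sum_tF_i(A_t)\le\frac1n+\frac18\le\frac38.\tag{13}$$

**Part (a).** Take $J=k$ and $v_0=0$. Then $v=\epsilon$. By (13), the expected regret is at least $(1-\frac1e-\frac38)\epsilon T\ge\epsilon T/4\ge R\sqrt{dkT}/18$.

**Part (b).** The condition on $T$ says that $32rv_0/k\le\epsilon\le v_0$. In particular $r<k$. Take $J=k^6d$ and $\theta=1-1/k$. On the integers $0\le x\le k$, define
$$\varphi(x)=\theta^x\ \ (x\le r),\qquad\varphi(x)=\theta^r\Big(1-\frac{x-r}k\Big)\ \ (x\ge r).$$
This function is nonnegative, nonincreasing and convex, and $\varphi(x)\le\theta^x$. For $O\subseteq[J]$ with $|O|=k$, put
$$\Phi_O(X)=\min\Big\{1-\frac rk,\ 1-\theta^{|X\setminus O|}\varphi(|X\cap O|)\Big\},\qquad\bar\Phi(X)=\min\Big\{1-\frac rk,\ 1-\theta^{|X|}\Big\}.$$
With $x=|X\cap O|$ and $y=|X\setminus O|$, the marginal gains of $1-\theta^y\varphi(x)$ are $\theta^y(\varphi(x)-\varphi(x+1))$ and $\theta^y\varphi(x)/k$. Both are nonnegative and nonincreasing in $x$ and $y$. Truncation preserves monotone submodularity, so $\Phi_O$ is monotone submodular. The same holds for $\bar\Phi$.

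We use three properties of these functions:

- $\Phi_O(O)=1-r/k$.
- $\bar\Phi(X)\le1-\frac1e+\frac1k$ whenever $|X|\le k$.
- $\Phi_O(X)=\bar\Phi(X)$ whenever $|X\cap O|\le r$ or $|X|\ge k^2$. In the latter case both equal $1-r/k$.

Choose $i$ as in (13) for $\Phi=\bar\Phi$, and run the learner on that instance. Draw $O$ uniformly and independently of this run. For a fixed $X$ with $|X|<k^2$,
$$\Pr(|X\cap O|>r)\le(k^3/J)^{r+1}=(k^3d)^{-(r+1)}.$$
The run involves at most $N^{r/2}\le(k^3d)^r$ sets. So with probability at least $1-1/k$, the functions $\Phi_O$ and $\bar\Phi$ agree on the projections of all queried sets and of all prefixes of played lists. On this event, with the same noise and internal randomness, the run on the instance with $\Phi_O$ is identical.

The value of a feasible list never exceeds $v_0+\epsilon\le2v_0$. Hence, for some $O$, the learner's expected average value on the instance with $\Phi_O$ is at most
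$$v_0\Big(1-\frac1e+\frac3k\Big)+\frac38\epsilon .$$
On this instance the set $O\times\{i\}$ is optimal, with $v=v_0(1-r/k)+\epsilon\in[v_0,2v_0]$. Also $f_{\max}\le(v_0+\epsilon)/k\le2v/k$. The expected regret per round is at least
$$\frac\epsilon4-\frac{(r+3)v_0}k\ge\frac\epsilon8 .$$
The total is at least $\epsilon T/8\ge R\sqrt{dkT}/36$. $\square$
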